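# Sharp Limits on the Stability of Compositional Structures in Neural Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a softmax model, conditional independence relations correspond to the vanishing of interaction components of the embeddings. We determine how far this correspondence extends to relations that hold only approximately. For every family of such relations, the worst-case amplification of error is, up to factors polynomial in the number $n$ of variables, the sum of the absolute Möbius coefficients of an associated graph. Its maximum is $\Theta(3^{n/2})$. In particular, a model can satisfy $m$ relations in every context with error $O(3^{-m})$, and still be at total variation distance $0.99$ from every softmax model that satisfies them exactly. The loss remains exponential for binary variables.

## 1 Introduction

Linear patterns in neural embeddings, such as the parallelograms formed by word analogies, are often read as evidence of structure in the data. Trager, Achille, Perera, Zancato and Soatto [15] made this reading precise. They showed that a conditional independence relation holds in a softmax model exactly when certain interaction components of its embeddings are orthogonal. They also observed that several relations can be treated together, and that relations can be imposed by editing the embeddings.

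In a trained model these patterns are only approximate. One would therefore like a stable version of the correspondence: a model that nearly satisfies some relations should be near a model that satisfies them exactly. For one relation this is easy. For several, repairing one relation can magnify the error in the others, and the standard estimate grows exponentially.

In this note we show that this estimate is essentially optimal for every family of relations. No other repair does substantially better, even if it is nonlinear, changes both embeddings and increases their dimension. This remains true if the repaired model only has to be close in total variation. Since the results concern only the modeled distributions, they also determine the stability of the Hammersley–Clifford theorem on every graph, up to polynomial factors.

## 2 Related work

The exact correspondence in [15] builds on the theory of log-linear and graphical models [13]. Nielsen et al. [14] show that softmax models close in Kullback–Leibler divergence can have very different representations. It is also known that some distributions with zeros satisfy the relations of a four-cycle without being limits of positive distributions that do [9]. Perturbing these shows that small *average* dependence does not imply closeness to an exact softmax model. We assume much more, namely small log odds ratios in every context. Stability then holds on each fixed graph, and the question is the size of the constant.

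The closest earlier results concern uniform approximation of set functions. Kalton and Roberts [12] proved that a nearly additive set function is near an additive one, with a constant independent of $n$; see also [8]. This corresponds to mutually independent binary variables. Chierichetti, Dasgupta and Kumar [5] give polynomial upper and lower bounds for submodularity. Our upper bound uses the standard telescoping of commuting projections, as in estimates for mixed differences (e.g., [4]). Our contribution is the matching lower bound. We know of no earlier superpolynomial lower bound for this problem.

The construction borrows the replicated secret-sharing scheme of Ito, Saito and Nishizeki [11]. The coefficients in the answer are the counting numbers of the cluster variation method [16]. Our estimates for their sum use vertex-deletion arguments like those for Betti numbers of clique complexes in [1, 2].

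## 3 Preliminaries

We consider models
$$P(y\mid x)\propto\exp\langle \mathbf u(x),\mathbf v(y)\rangle,\qquad y\in\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n,$$
with finite alphabets $\mathcal Y_i$. For a fixed input, the distribution is $P_F\propto e^F$, where $F(y)=\langle\mathbf u(x),\mathbf v(y)\rangle$. Every function $F:\mathcal Y\to\mathbb R$ arises in this way, already in dimension one. We write $\|F\|=\max_y|F(y)|$.

Let $G$ be a graph on $[n]$, always assumed not to be complete. Two disjoint nonempty sets $A,B\subset[n]$ are *separated* if no edge joins them. The *relations of $G$* are the statements
$$Y_A\perp\!\!\!\perp Y_B\mid Y_{[n]\setminus(A\cup B)},\qquad A,B\text{ separated}.$$
For positive distributions, any family of statements of this form is equivalent to the relations of a graph: join $i$ and $j$ unless some statement puts them on opposite sides.

We measure the failure of a relation by its largest conditional log odds ratio,
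$$\delta_{A,B}(F)=\max\big|F(a,b,z)-F(a',b,z)-F(a,b',z)+F(a',b',z)\big|. \tag{1}$$
Here $a,a'$ are values of $y_A$, $b,b'$ are values of $y_B$, and $z$ is a value of the remaining variables. Geometrically, the mixed difference in (1) is the gap in a parallelogram of output embeddings, paired with $\mathbf u(x)$. The *defect* $\delta(F)$ is the maximum of $\delta_{A,B}(F)$ over separated pairs.

Let $\mathcal L_G$ be the space of sums $\sum_K g_K(y_K)$ over cliques $K$ of $G$, including the empty clique. By the Hammersley–Clifford theorem [13], $P_F$ satisfies all relations of $G$ if and only if $F\in\mathcal L_G$. The *stability constant* $\kappa(G)$ is the least number such that
$$\operatorname{dist}(F,\mathcal L_G):=\min_{F'\in\mathcal L_G}\|F-F'\|\le\kappa(G)\,\delta(F)$$
for all finite alphabets and all $F$.

## 4 Interaction decompositions and counting numbers

Let $\pi_J$ average uniformly over the variables outside $J$. The interaction decomposition of $F$ is
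$$F=\sum_{I\subset[n]}F_I,\qquad F_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\pi_JF.$$
The repair suggested by [15] is the *truncation* $RF=\sum_{K\text{ clique}}F_K$. Applied to the coordinates of $\mathbf v$, it imposes the relations of $G$ for all inputs at once. Collecting terms gives
$$R=\sum_{K\text{ clique}}\mu(K)\,\pi_K,\qquad \mu(K)=\sum_{L\supset K,\ L\text{ clique}}(-1)^{|L\setminus K|}.$$
The integers $\mu(K)$ are the *counting numbers* of $G$, and we set
$$\Lambda(G)=\sum_{K\text{ clique}}|\mu(K)|.$$

**Proposition 1.** *For every $F$,*
$$\|F-RF\|\le\min\{\,n\Lambda(G),\ 1.37\cdot3^{n/2}\,\}\;\delta(F).$$
*For binary alphabets we also have $\|F-RF\|\le 3\cdot2^{n/2}\delta(F)$. In all cases $d_{\rm TV}(P_F,P_{RF})\le\frac12\|F-RF\|$.*

For mutually independent variables, $\Lambda(G)=2n-1$. At the other extreme is the *cocktail-party graph* $O_m$, which has $2m$ vertices and whose only non-edges are $m$ disjoint pairs. Its $m$ relations say that the two variables in each pair are independent given all the others. It has $3^m$ cliques and $\mu(K)=(-1)^{m-|K|}$, so $\Lambda(O_m)=3^m$.

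## 5 Main results

Although $\Lambda(G)$ comes from one particular formula, it limits every repair. Let $\beta(G)\le n^2/4$ be the maximum of $|A||B|$ over separated pairs. Note that $\beta(O_m)=1$. All proofs are in the Appendix.

**Theorem 2.** *For every graph $G$,*
$$\frac{\Lambda(G)}{12\,\beta(G)}\le\kappa(G)\le n\,\Lambda(G).$$

A large uniform error could be harmless if it occurred only at unlikely outputs. The next result shows that it can involve almost all of the probability.

**Theorem 3.** *Let $G$ be any graph and let $0<\eta<1$. For all sufficiently large alphabets there is an $F$ with*
$$\delta(F)\le\frac{12\,n^3\log(9/\eta)}{\Lambda(G)}\qquad\text{and}\qquad d_{\rm TV}(P_F,P_{F'})\ge1-\eta\quad\text{for all }F'\in\mathcal L_G.$$
*For $G=O_m$ the first bound can be replaced by $\delta(F)\le24\log(9/\eta)\,3^{-m}$.*

Up to polynomial factors, $1/\Lambda(G)$ is thus a threshold. Below it, truncation barely changes the distribution. Above it, the distribution can be almost disjoint from every exact softmax model.

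We next identify the worst graphs. Let $\nu(G)$ be the largest $m$ such that $O_m$ is an induced subgraph of $G$.

**Corollary 4.** *The maximum of $\kappa(G)$ over graphs on $n$ vertices lies between $\frac1{12}3^{\lfloor n/2\rfloor}$ and $1.37\cdot3^{n/2}$. Moreover, every graph satisfies*
$$\tfrac1{12}\,3^{\nu(G)}\le\kappa(G)\le n\,(2n)^{2\nu(G)\log_2n}.$$

This gives a dichotomy for classes of graphs closed under induced subgraphs. If the class contains every $O_m$, its worst-case constant is $\Theta(3^{n/2})$ for even $n$. Otherwise its constant is $n^{O(\log n)}$.

The polynomial factors in Theorem 2 matter when $\Lambda(G)$ is small. If only pairwise relations are measured, we can compare truncation with the best repair up to an absolute constant. Let $\delta^\circ(F)$ be the maximum of $\delta_{\{i\},\{j\}}(F)$ over non-edges, and define $\kappa^\circ(G)$ like $\kappa(G)$, with $\delta^\circ$ in place of $\delta$.

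**Proposition 5.** *For every graph $G$ and every $F$, we have $\|F-RF\|\le4\kappa^\circ(G)\,\delta^\circ(F)$.*

In this sense, no repair improves on the worst-case guarantee of truncation by more than a factor of four, on any graph.

Finally, the examples above use large alphabets. By Proposition 1, the rate $3^{n/2}$ is impossible for binary variables. The loss is nevertheless exponential.

**Theorem 6.** *Let $0<\eta<1$, let $G=O_m$, and let all alphabets be binary. For all sufficiently large $m$ there is an $F$ with*
$$\delta(F)\le11\log(9/\eta)\,3^{-m/64}\qquad\text{and}\qquad d_{\rm TV}(P_F,P_{F'})\ge1-\eta\quad\text{for all }F'\in\mathcal L_G.$$

## 6 Examples and discussion

**Example 7 (Analogies).** We spell out the construction behind Theorem 2 for $O_m$. Take a $2\times\dots\times2$ array of signs with $m$ axes. Cutting it along the $i$-th axis gives two halves, which we assign to the two variables of the $i$-th pair. This defines a point $c\in\mathcal Y$. Let $\mathcal C$ be the set of all such points, and let $\chi(c)$ be the product of the entries of the array.

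Each pair of variables reveals the whole array. A choice of one variable from each pair misses an entry, and so reveals nothing about $\chi$.

Let $s_i(y,c)\in\{0,1,2\}$ count the agreements of $y$ with $c$ in the $i$-th pair, and set
$$F(y)=\sum_{\substack{c\in\mathcal C\\ s_i(y,c)=2\text{ for some }i}}\chi(c)\prod_{i=1}^m\big(2s_i(y,c)-1\big).$$
View $F$ as a one-dimensional embedding. In each of the $m$ families of analogies, every parallelogram closes to within $12$. On $\mathcal C$ we have $F=3^m\chi$, whereas every embedding whose parallelograms close exactly is uncorrelated with $\chi$. Closing them all therefore moves some point by at least $3^m$.

**Example 8 (Factored inputs).** Now regard the variables of Example 7 as inputs to a binary classifier with log odds $m3^{-m}F$. This classifier satisfies $m$ relations of "relative causal independence" [15, Proposition 5] up to error $12m3^{-m}$. On a uniform input $c\in\mathcal C$ with label $\chi(c)$, its cross-entropy is $\log(1+e^{-m})$.

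A classifier satisfying the relations exactly has log odds $F'\in\mathcal L_G$, so $\mathbb E[\chi F']=0$. By Jensen's inequality, its cross-entropy $\mathbb E\log(1+e^{-\chi F'})$ is at least $\log2$. Exponentially small violations thus account for all of the predictive power.

**Example 9 (Typical graphs).** For a uniformly random graph, with probability tending to one,
$$\kappa(G)=n^{(1/2+o(1))\log_2n}.$$
To see this, let $D$ be the number of cliques and $\omega$ their largest size. Since $\mu(K)=1$ on maximal cliques, we have $2^{-\omega}D\le\Lambda(G)\le2^\omega D$. First moments give $\omega\le3\log_2n$ and $D\le n^{(1/2+o(1))\log_2n}$.

For the reverse bound, put $r=\lfloor\log_2n-3\log_2\log_2n\rfloor$. By Chernoff's inequality and a union bound, every set of $j<r$ vertices has at least $n2^{-j-1}$ common neighbors. Hence $D\ge\frac1{r!}\prod_{j<r}n2^{-j-1}=n^{(1/2-o(1))\log_2n}$, and Theorem 2 gives the claim.

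## 7 Conclusions

The correspondence between conditional independence and interaction components is stable at a scale set by the counting numbers of the graph. That scale can be exponentially small, and simple truncation essentially attains it.

These are worst-case results, and we do not claim that training produces such models. The total variation bounds concern exact softmax models and their limits. They do not cover arbitrary distributions with zeros. We also leave open the best exponential rate for a fixed alphabet size and the exact polynomial factors in Theorems 2 and 3.

## Appendix A. Proofs

### A.1 Truncation

For $U\subset[n]$, write $\mu_U$ and $\Lambda(U)$ for the counting numbers of the induced graph $G[U]$ and their absolute sum. With $t_S=\prod_{i\in S}t_i$, define
$$p_U(t)=\sum_{L\subset U\text{ clique}}t_{U\setminus L}\prod_{i\in L}(1-t_i)=\sum_{K\subset U\text{ clique}}\mu_U(K)\,t_{U\setminus K}.$$
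Thus $\Lambda(U)$ is the sum of the absolute coefficients of $p_U$, and it equals $1$ if $U$ is a clique. Setting $t_i=1$ for $i\notin U$ turns $p_{[n]}$ into $p_U$, so $\Lambda(U)\le\Lambda(G)$.

Let $N(i)$ be the set of neighbors of a vertex $i\in U$. Sorting cliques by whether they contain $i$ gives
$$p_U=t_i\,p_{U\setminus\{i\}}+(1-t_i)\,t_{U\setminus(N(i)\cup\{i\})}\,p_{U\cap N(i)},$$
and therefore
$$\Lambda(U)\le\Lambda(U\setminus\{i\})+2\Lambda(U\cap N(i)). \tag{2}$$

We claim that $\Lambda(U)\le3^{|U|/2}$. If the non-edges in $U$ are disjoint, then $p_U$ is the product of $t_i+t_j-t_it_j$ over them, and the claim holds. Otherwise some vertex has two non-neighbors in $U$. Then (2) and induction give $\Lambda(U)\le5\cdot3^{(|U|-3)/2}<3^{|U|/2}$.

**Proof of Proposition 1.** Let $e_i$ average over $y_i$, and put $e_S=\prod_{i\in S}e_i$. These operators are commuting contractions. The operator $e_i$ kills $F_I$ if $i\in I$ and fixes it otherwise. Hence $R_j=p_{[j]}(e)$ has norm at most $\Lambda([j])$, and it keeps exactly those $F_I$ for which $I\cap[j]$ is a clique. In particular, $R_0=\mathrm{Id}$ and $R_n=R$.

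Let $B_j$ be the set of non-neighbors of $j$ in $[j-1]$. Checking on each component gives
$$R_{j-1}-R_j=R_{j-1}(1-e_j)(1-e_{B_j}).$$
The right side is zero if $B_j$ is empty. Otherwise each value of $(1-e_j)(1-e_{B_j})F$ is an average of mixed differences for the separated pair $(\{j\},B_j)$. Summing over $j$,
$$\|F-RF\|\le\delta(F)\sum_{j=0}^{n-1}\|R_j\|.$$
The sum is at most $n\Lambda(G)$. It is also at most $\sum_{j<n}3^{j/2}<1.37\cdot3^{n/2}$.

For binary alphabets, $R_j$ is convolution in the first $j$ variables with a sum of at most $2^j$ distinct characters. Cauchy–Schwarz gives $\|R_j\|\le2^{j/2}$, and $\sum_{j<n}2^{j/2}<3\cdot2^{n/2}$.

Finally, for any event $E$ and function $H$, the derivative of $P_{F+sH}(E)$ in $s$ is the covariance of $\mathbf 1_E$ and $H$ under $P_{F+sH}$. Its absolute value is at most $\|H\|/2$. Taking $H=RF-F$ and integrating over $s\in[0,1]$ proves the last claim. ∎

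### A.2 The uniform lower bound

Let $\mathcal M$ be the set of maximal cliques of $G$, let $M=|\mathcal M|$, and let $\Sigma$ be a set of size $q\ge2$. For $r\in\Sigma^{\mathcal M}$, define the *codeword* $c(r)$ by
$$c(r)_i=(r_K)_{K\in\mathcal M,\ i\notin K}.$$
This is the distribution of shares in [11]. Whenever $|\mathcal Y_i|\ge q^{M-1}$, we can identify the possible values of $c(r)_i$ with elements of $\mathcal Y_i$, which we call *valid*. Let $\mathcal C\subset\mathcal Y$ be the set of codewords. It has two properties.

- **(C1)** If $i,j$ are non-adjacent, then $(c(r)_i,c(r)_j)$ determines $r$, since no clique contains both vertices. In particular, $|\mathcal C|=q^M$.
- **(C2)** If $K\in\mathcal M$, then $(c(r)_i)_{i\in K}$ does not depend on $r_K$.

We identify subsets of $[n]$ with points of $\{0,1\}^n$, so that (1) applies to set functions. Write $S(y,c)=\{i:y_i=c_i\}$.

**Lemma 10.** *Let $h$ be a set function that vanishes on cliques, and let $f:\mathcal C\to\mathbb R$. Define*
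$$F(y)=\sum_{c\in\mathcal C}f(c)\,h(S(y,c)).$$

1. *On $\mathcal C$ we have $F=h([n])\,f$.*
2. *For every separated pair, $\delta_{A,B}(F)\le4|A||B|\,\|f\|\,\delta_{A,B}(h)$.*
3. *If $\Sigma=\{\pm1\}$ and $f$ is the function $\chi(c(r))=\prod_Kr_K$, then $\operatorname{dist}(F,\mathcal L_G)\ge|h([n])|$.*

*Proof.* By (C1), the agreement set of two distinct codewords is a clique. At a codeword, only its own term in the sum can therefore be nonzero. This proves the first claim.

For the second, fix $a,a',b,b',z$ as in (1). The mixed difference of $y\mapsto h(S(y,c))$ is a mixed difference of $h$, so its absolute value is at most $\delta_{A,B}(h)$. It is zero unless $c_i\in\{a_i,a_i'\}$ for some $i\in A$, since otherwise exchanging $a$ and $a'$ leaves $S(y,c)$ unchanged. Likewise, it is zero unless $c_j\in\{b_j,b_j'\}$ for some $j\in B$. There are at most $4|A||B|$ choices of $(i,j,c_i,c_j)$, and by (C1) each is shared by at most one codeword.

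For the third, every $F'\in\mathcal L_G$ is a sum of functions $g_K(y_K)$ with $K\in\mathcal M$. By (C2), flipping $r_K$ changes the sign of $\chi$ and leaves $g_K$ unchanged. Thus $\sum_{c}\chi(c)F'(c)=0$, and the mean of $\chi\cdot(F-F')$ over $\mathcal C$ equals $h([n])$. ∎

For a set function $g$, define
$$Tg(S)=\sum_{L\subset S\text{ clique}}\ \sum_{K\subset L}(-1)^{|L\setminus K|}g(K).$$
This is a linear combination of the functions $\mathbf 1[L\subset S]$ with $L$ a clique, so its mixed differences vanish for all separated pairs. Möbius inversion shows that $Tg=g$ on cliques. Exchanging the sums gives
$$Tg([n])=\sum_{K\text{ clique}}\mu(K)g(K). \tag{3}$$

**Proof of Theorem 2.** The upper bound follows from Proposition 1. For the lower bound, let $\sigma(K)=\operatorname{sign}\mu(K)$ on cliques and $\sigma=0$ elsewhere. Put $h=T\sigma-\sigma$. Then $h$ vanishes on cliques, and $h([n])=\Lambda(G)$ by (3).

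Consider a mixed difference of $h$ for a separated pair. If all four sets are cliques, it is zero. Otherwise it is the negative of a mixed difference of $\sigma$ with at most three nonzero terms. Hence $\delta(h)\le3$.

Lemma 10 with $f=\chi$ now gives an $F$ with $\delta(F)\le12\beta(G)$ and $\operatorname{dist}(F,\mathcal L_G)\ge\Lambda(G)$. ∎

Using $h/\Lambda(G)$ instead of $h$, we see that for any $q$, every $f:\mathcal C\to\mathbb R$ extends to a function $F$ on $\mathcal Y$ with
$$\delta(F)\le\frac{12\beta(G)}{\Lambda(G)}\,\|f\|. \tag{4}$$

### A.3 Total variation

**Lemma 11.** *For each $0<\eta<1$ there is a $\gamma>0$ with the following property. Suppose that a nonempty set $\mathcal C\subset\mathcal Y$ and a number $\theta$ satisfy these conditions:*

1. *$\mathcal C$ is the zero set of a nonnegative function $W\in\mathcal L_G$.*
2. *The restriction of $\mathcal L_G$ to $\mathcal C$ has dimension at most $\gamma|\mathcal C|$.*
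3. *Every $f:\mathcal C\to\mathbb R$ has an extension to $\mathcal Y$ with defect at most $\theta\|f\|$.*

*Then some $F$ has $\delta(F)\le2\theta\log(9/\eta)$ and $d_{\rm TV}(P_F,P_{F'})\ge1-\eta$ for all $F'\in\mathcal L_G$.*

*Proof.* Put $\alpha=\eta/9$ and $N=|\mathcal C|$, and let $D\ge1$ be the dimension in the second condition. Let $\mathcal H$ consist of the sets $\{c\in\mathcal C:g(c)>0\}$ with $g\in\mathcal L_G$. The positivity sets of a $D$-dimensional function space have VC dimension at most $D$, so Sauer's lemma gives $|\mathcal H|\le(eN/D)^D$ [6, Chapter 13].

Choose $Z\subset\mathcal C$ by including each point independently with probability $\alpha^2$. By Hoeffding's inequality, the condition
$$\big||Z\cap H|-\alpha^2|H|\big|\le\alpha^3N\qquad\text{for all }H\in\mathcal H \tag{5}$$
fails with probability at most
$$2(eN/D)^De^{-2\alpha^6N}\le\exp\big(N[\gamma\log(2e/\gamma)-2\alpha^6]\big),$$
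provided $\gamma\le1$. This is less than one if $\gamma$ is small enough in terms of $\eta$. Fix $Z$ satisfying (5). Taking $H=\mathcal C$ gives $\alpha^2N/2\le|Z|\le2\alpha^2N$.

Let $f=2\log(1/\alpha)$ on $Z$ and $f=-2\log(1/\alpha)$ on $\mathcal C\setminus Z$. Let $p\propto e^f$ be the resulting distribution on $\mathcal C$. It is constant on $Z$, and
$$p(\mathcal C\setminus Z)\le\frac{\alpha^4N}{|Z|}\le2\alpha.$$

Now let $Q=P_{F'}$ with $F'\in\mathcal L_G$. Since $\log Q\in\mathcal L_G$, the set $H=\{c\in\mathcal C:Q(c)>1/(\alpha N)\}$ belongs to $\mathcal H$. It has at most $\alpha N$ elements, so (5) gives
$$p(Z\cap H)\le\frac{2\alpha^3N}{|Z|}\le4\alpha.$$
Therefore $p(Z\setminus H)\ge1-6\alpha$, while $Q(Z\setminus H)\le|Z|/(\alpha N)\le2\alpha$. This shows that $d_{\rm TV}(p,Q)\ge1-8\alpha$.

Extend $f$ to $F_0$ using the third condition, and set $F=F_0-sW$. The defect of $F$ does not depend on $s$, and $P_F\to p$ as $s\to\infty$. Any finite $s$ with $d_{\rm TV}(P_F,p)\le\alpha$ proves the lemma. ∎

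To meet the first condition, we pass to an induced subgraph. Call $U\subset[n]$ *admissible* if it is not a clique and $G[U\setminus K]$ is connected for every maximal clique $K$ of $G[U]$.

**Lemma 12.** *Some admissible $U$ has $\Lambda(U)\ge\Lambda(G)/(2n)$.*

*Proof.* A non-adjacent pair is admissible, so the maximum $\Lambda^*\ge1$ of $\Lambda$ over admissible sets exists. We use the usual decomposition along clique separators.

A *split* of $X\subset[n]$ is a cover $X=X_1\cup X_2$ such that $K=X_1\cap X_2$ is a clique and $X_1\setminus K$, $X_2\setminus K$ are separated. Every clique in $X$ then lies in $X_1$ or in $X_2$. It follows that
$$p_X=t_{X\setminus X_1}\,p_{X_1}+t_{X\setminus X_2}\,p_{X_2}-t_{X\setminus K},$$
so $\Lambda(X)\le\Lambda(X_1)+\Lambda(X_2)+1$. A set with no split is either a clique or admissible, and so has $\Lambda\le\Lambda^*$.

If $X$ has a split, choose one with $|X_1|$ minimal. Then $X_1$ has no split. Indeed, given a split $X_1=X_1'\cup X_1''$, we may assume that $K\subset X_1''$. Then $(X_1',\,X_1''\cup X_2)$ is a split of $X$ with a smaller first part.

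Thus $\Lambda(X)\le\Lambda^*+1+\Lambda(X_2)$ with $|X_2|<|X|$. Induction gives $\Lambda(G)\le n(\Lambda^*+1)\le2n\Lambda^*$. ∎

**Proof of Theorem 3.** Take $U$ from Lemma 12 and form the code of Section A.2 for $G[U]$. Regard it as a subset $\mathcal C$ of $\mathcal Y$ by fixing the variables outside $U$. We check the three conditions of Lemma 11.

Let $W(y)$ be the total number of the following violations:

- a variable outside $U$ differs from its fixed value;
- a variable in $U$ takes an invalid value;
- two adjacent variables in $U$ take valid values that disagree on a shared entry $r_K$.

Each violation depends on a vertex or an edge, so $W\in\mathcal L_G$. The entry $r_K$ is held by the vertices of $U\setminus K$, which induce a nonempty connected graph. If $W(y)=0$, all copies of each entry therefore agree. So the zero set of $W$ is $\mathcal C$.

Let $M$ now count the maximal cliques of $G[U]$. By (C2), the restriction of $\mathcal L_G$ to $\mathcal C$ has dimension at most $Mq^{M-1}=(M/q)|\mathcal C|$. The second condition holds once $q\ge M/\gamma$.

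For the third, apply (4) to $G[U]$ and let the extension ignore the other variables. This gives
$$\theta\le\frac{3n^2}{\Lambda(U)}\le\frac{6n^3}{\Lambda(G)}.$$
In $O_m$, the complement of a maximal clique is a clique. We may then take $U=[2m]$ and $\theta=12\cdot3^{-m}$. Lemma 11 gives both claims. ∎

### A.4 Remaining results

**Proof of Corollary 4.** The constant $\kappa$ cannot increase on passing to an induced subgraph. Indeed, a function of $y_U$ keeps its defect when viewed on $\mathcal Y$, and any approximation to it from $\mathcal L_G$ restricts to one from $\mathcal L_{G[U]}$. Both lower bounds thus follow from $\kappa(O_m)\ge3^m/12$. The first upper bound is in Proposition 1.

For the second, let $M(U)$ be the number of maximal cliques of $G[U]$. It cannot increase when $U$ shrinks. If $U$ contains a non-adjacent pair, then one vertex $i$ of the pair lies in at most half of the maximal cliques, so $M(U\cap N(i))\le M(U)/2$. Delete such vertices one at a time until a clique remains. By (2),
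$$\Lambda(U)\le1+2(n-1)\max\{\Lambda(U'):M(U')\le M(U)/2\}.$$
Induction on $M(U)$ gives $\Lambda(U)\le(2n)^{\log_2M(U)}$.

A graph on $n$ vertices with no induced $O_{\nu+1}$ has at most $n^{2\nu}$ maximal cliques [3, 7]. Combining this with $\kappa(G)\le n\Lambda(G)$ finishes the proof. ∎

**Proof of Proposition 5.** Fix $y,y'\in\mathcal Y$, and put
$$g(S)=F(y_S,y'_{[n]\setminus S}),\qquad h=g-Tg.$$
Then $h$ vanishes on cliques, and $\delta^\circ(h)=\delta^\circ(g)\le\delta^\circ(F)$. Lemma 10 produces, on other alphabets, a function with pairwise defect at most $4\delta^\circ(F)$ and distance at least $|h([n])|$ from $\mathcal L_G$. By the definition of $\kappa^\circ$,
$$|h([n])|\le4\kappa^\circ(G)\,\delta^\circ(F).$$
By (3), the mean of $h([n])$ over uniform $y'$ is
$$F(y)-\sum_K\mu(K)\pi_KF(y)=(F-RF)(y).$$
Averaging the inequality proves the claim. ∎

**Proof of Theorem 6.** Write $y=(a,b)\in\{\pm1\}^m\times\{\pm1\}^m$, where the non-adjacent pairs are $(a_i,b_i)$. Put $d=\lfloor m/64-1/2\rfloor$, so that $2d+1\le m/32$.

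Gilbert's greedy construction [10] gives a set $\mathcal A\subset\{\pm1\}^m$ with minimum Hamming distance at least $2d+2$ and
$$|\mathcal A|\ge 2^m\Big/\sum_{j\le m/32}\binom mj\ge2^{(1-H_2(1/32))m}\ge2^{0.799m},$$
where $H_2$ is the binary entropy. We apply Lemma 11 to $\mathcal C=\mathcal A\times\mathcal A$.

The variables $a$ form a clique, as do the variables $b$. The first condition therefore holds with $W=\mathbf 1[a\notin\mathcal A]+\mathbf 1[b\notin\mathcal A]$. The second holds for large $m$, because
$$\dim\mathcal L_G=3^m\le2^{1.585m}\qquad\text{and}\qquad|\mathcal C|\ge2^{1.598m}.$$

For the third, associate with each $c=(a^c,b^c)\in\mathcal C$ the function
$$\phi_c(a,b)=\prod_{i=1}^m\frac{1+a_ia_i^c+b_ib_i^c}{3}\in\mathcal L_G.$$
Let $\rho(y,c)$ be the number of pairs on which $y$ and $c$ differ. Then $\phi_c(c)=1$ and $|\phi_c(y)|=3^{-\rho(y,c)}$. Given $f:\mathcal C\to\mathbb R$, set
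$$F(y)=\sum_{c\in\mathcal C}f(c)\,\phi_c(y)\,\mathbf 1[\rho(y,c)\le d].$$
Distinct codewords differ on at least $2d+2$ pairs, so $F$ extends $f$.

Consider the mixed difference over the four values of one pair, with all other pairs fixed. Let $\rho'$ count the fixed pairs that differ from $c$. There are three cases for the term of $c$.

- If $\rho'>d$, it vanishes at all four points.
- If $\rho'<d$, it equals $f(c)\phi_c$ at all four points, so its mixed difference is zero.
- If $\rho'=d$, it vanishes at three points and has absolute value $3^{-d}|f(c)|$ at the fourth.

At most one codeword has $\rho'=d$, since two such codewords would differ on at most $2d+1$ pairs. The third condition thus holds with $\theta=3^{-d}\le3^{3/2}\,3^{-m/64}$. Since $2\cdot3^{3/2}<11$, Lemma 11 completes the proof. ∎
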